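\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\top}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\tC}{\mathcal{C}}
\newcommand{\tD}{\mathcal{D}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\inj}{{\rm inj}}
\newcommand{\fold}{{\rm fold}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\title{\Large\bf The Higher-Order SVD Barely Overfits:\\
Reusing the Data in the Subspace Norm}
\author{Claude}
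\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much noise is captured by subspaces that are computed from the noisy
tensor itself. For a tensor of order $K\ge3$ and size $n\times\cdots\times n$,
the subspace norm keeps $H$ singular vectors of each unfolding. Its analysis
treats them as independent of the noise, and the usual way to remove this
assumption raises the noise level from $\sqrt n+\sqrt{H^{K-1}}$ to
$\sqrt{nH}+\sqrt{H^{K-1}}$. We first show that a Gaussian tensor is nearly
independent of the Gram matrices of all its mode-wise unfoldings. In particular,
each entry of its higher-order SVD (HOSVD) core is within $O(n^{1-K/2})$ of an
i.i.d.\ Gaussian array in root mean square, and this rate is optimal. We then
prove that the worst-case noise level over signals of multilinear rank $R$ is of
exact order $\sqrt n+\sqrt{H^{K-1}}+\sqrt{HR}$. For $R=o(\sqrt n)$, reusing the
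data does not even change the leading constant. Finally, over-specifying the rank
of the truncated HOSVD does not incur the variance $nH$ that least squares pays.
No signal-to-noise or eigengap condition is needed.
\end{abstract}

\section{Introduction}
Many tensor estimators use the data twice, first to find a subspace for each mode
and then to fit a model inside these subspaces. Suppose that we observe
\begin{equation}\label{eq:model}
 \tY=\tX^*+\sigma\tE\in\R^{n\times\cdots\times n},
\end{equation}
where the order is $K\ge3$, the entries of $\tE$ are i.i.d.\ standard normal, and
$\tX^*$ has multilinear rank at most $R$, that is, $\rank X^*_{(k)}\le R$ for
every mode $k$. Let $\hat U^{(k)}\in\R^{n\times H}$ contain the top $H$ left
singular vectors of the unfolding $Y_{(k)}$. The truncated HOSVD \cite{DDV}
projects $\tY$ on these factors. The subspace norm of Zheng and Tomioka \cite{ZT}
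uses them to build a convex penalty, whose dual norm is
\begin{equation}\label{eq:dual}
 \|\tZ\|_{s^*}=\max_k\|Z_{(k)}S^{(k)}\|,\qquad
 S^{(k)}=\textstyle\bigotimes_{\ell\ne k}\hat U^{(\ell)}.
\end{equation}
The noise level $\|\tE\|_{s^*}$ determines both the regularization constant and
the error bound.

The last step in the proof of \cite[Theorem 2]{ZT} treats $E_{(k)}S^{(k)}$ as a
standard Gaussian matrix, whose norm is about $\sqrt n+\sqrt{H^{K-1}}$. This is
correct for a fixed $S^{(k)}$. However, the algorithm computes $S^{(k)}$ from
$\tY$, and when $H>R$ the surplus singular vectors are selected precisely because
they carry the most noise. For matrices this matters: if $K=2$ and $\tX^*=0$, the
norm is about $2\sqrt n$ already for $H=1$. Our question is what this second use
of the data costs when $K\ge3$.

The established treatment of such dependence is a supremum over all subspaces.
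It was used by Zhang and Xia \cite{ZX}, and it underlies the perturbation bounds
of Luo et al.\ \cite{LRYZ}. It gives $\sqrt{nH}+\sqrt{H^{K-1}}$ for the dual norm
and $nH+H^K$ for the energy of the projected noise. The latter is also the
variance term in the recent bound of Kumar et al.\ \cite{Kum} for a one-step HOSVD
with user-specified rank ($K=3$, under a gap condition). Random matrix theory
gives exact limits for the signal part of the HOSVD at fixed rank \cite{LCC}, and
it describes joint moments of the Gram matrices of a Gaussian tensor \cite{DLN}.
As far as we know, the distribution of the noise in the HOSVD basis has not been
studied. Our contributions are as follows (see also Table~\ref{tab}).
\smallbreak
\noindent 1. We couple a Gaussian tensor with a copy that is independent of all
its Gram matrices (Theorem~\ref{thm:dec}). This gives the optimal entrywise
Gaussian approximation of the HOSVD core (Corollary~\ref{cor:core}).\\
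\noindent 2. We determine the worst-case order of $\|\tE\|_{s^*}$ for all $H$ and
$R$, and its leading constant for $R=o(\sqrt n)$ (Theorem~\ref{thm:dual}). The
value used in \cite{ZT} is right for signals of low rank, but can be too small by
a polynomial factor for signals of high rank.\\
\noindent 3. We show that running the truncated HOSVD with rank $H\ge R$ adds only
$O(\sigma^2(H^K+Rn^{2-K/2}))$ to its risk (Theorem~\ref{thm:hosvd}).

\begin{table}[tb]
\centering
\caption{Order of the noise captured by $H$-dimensional subspaces. The last entry
is an upper bound for $R\le H$.}\label{tab}
\smallbreak
\begin{tabular}{l|c|c|c}
 & Fixed subspaces & Uniform bound & HOSVD (this paper)\\\hline
Dual norm & $\sqrt n+\sqrt{H^{K-1}}$ & $\sqrt{nH}+\sqrt{H^{K-1}}$ &
 $\sqrt n+\sqrt{H^{K-1}}+\sqrt{HR}$\\
Energy & $H^K$ & $H^K+nH$ & $H^K+Rn^{2-K/2}$
\end{tabular}
\end{table}

\subsection*{Notation}
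The order $K\ge3$ is fixed. The constants $c,C$ and those in $\lesssim$, $\asymp$
and $O(\cdot)$ depend only on $K$, and $n$ is larger than such a constant. We put
\[
 m=n^{K-1},\qquad \delta=\sqrt{n/m}=n^{1-K/2},\qquad\text{so that } n\delta^2\le1.
\]
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_*$. We write $\|\tZ\|_\inj$ for the maximum of $\ip{e,\tZ}$ over unit
rank-one tensors $e$. The $L^p$ norm of a random tensor or operator is that of its
Frobenius norm, unless we say otherwise. The Gram matrices of the noise are
$G_k=E_{(k)}E_{(k)}^\T$. A \emph{product projection of size} $(H_1,\dots,H_K)$ is
an operator $Q=\Pi_1\otimes\cdots\otimes\Pi_K$ on tensors, where $\Pi_k$ is an
orthogonal projection of rank at most $H_k$. The orthogonal projection on a
subspace $\V$ is $P_\V$.

\section{The noise seen by the HOSVD}
\subsection{A decoupling bound for the Gram matrices}
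The factors $\hat U^{(k)}$ depend on the noise only through $G_1,\dots,G_K$ and
some linear statistics that come from the cross terms with the signal. The next
theorem says that this information reveals little about the rest of the noise.
It is proved in Appendix~\ref{app:dec}.

\begin{thm}\label{thm:dec}
Let $\U_1,\dots,\U_K\subset\R^n$ be fixed subspaces of dimension at most $cn$, and
let $\V$ be a fixed $\nu$-dimensional subspace of
$\sum_k\U_1\otimes\cdots\otimes\U_{k-1}\otimes\R^n\otimes\U_{k+1}\otimes\cdots\otimes\U_K$.
Put $P=I-P_\V$, and let $\F$ be the $\sigma$-field generated by $G_1,\dots,G_K$
and $P_\V\tE$. Then $\tE$ can be coupled with a standard Gaussian tensor $\tE'$,
independent of $\F$, so that every $\F$-measurable product projection $Q$ of size
$(H_1,\dots,H_K)$ satisfies
\begin{equation}\label{eq:dec}
 \E\|QP(\tE-\tE')\|_F^2\lesssim n^{2-K}\,(H_1\cdots H_K+\nu).
\end{equation}
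If $K=3$ and $H_\ell=H$ for both $\ell\ne k$, then also
\begin{equation}\label{eq:dec3}
 \E\|(QP(\tE-\tE'))_{(k)}\|^2\lesssim H^{3/2}+\nu/n.
\end{equation}
\end{thm}

To construct $\tE'$, we run two diffusions with the same Brownian motion. One is
the Ornstein--Uhlenbeck process, and the other is its projection on a level set of
the statistics in $\F$. Projected diffusions are a known sampling device
\cite{CLV}, and the comparison is in the spirit of the bound on the Wasserstein
distance by the Stein discrepancy \cite{LNP}. The main work is to show that about
$Kn^2/2$ quadratic constraints change the coefficients by only $O(\delta)$ in
rank-one directions, up to an explicit term that can be absorbed.

\subsection{The core of a Gaussian tensor}
Choose an eigenbasis of each $G_k$ as a measurable function of $G_k$. The HOSVD
core $\tC$ is the tensor $\tE$ written in these bases. For a matrix it is diagonal.
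For $K\ge3$ its slices are still exactly orthogonal in every mode, yet its entries
look like independent normals.

\begin{coro}\label{cor:core}
There is a coupling of $\tC$ with a standard Gaussian tensor $\tW$, independent of
$G_1,\dots,G_K$, such that
\[
 \max_{i_1,\dots,i_K}\E(\tC_{i_1\dots i_K}-\tW_{i_1\dots i_K})^2\lesssim n^{2-K}.
\]
Under any coupling of $\tC$ with a standard Gaussian tensor, the average of these
mean squared differences is $\gtrsim n^{2-K}$.
\end{coro}

See Appendix~\ref{app:core} for the proof. Hence any $o(n^{K-2})$ entries of the
core are jointly $o(1)$ away from independent normals in the (unnormalized)
quadratic Wasserstein distance. This includes the leading corner of side
$H=o(n^{1-2/K})$. Jiang \cite{Jia} studied the analogous question for the entries
of a Haar orthogonal matrix.

\section{Reusing the data in tensor denoising}
\subsection{The noise that interacts with the signal}
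Theorem~\ref{thm:dec} leaves out $P_\V\tE$, the part of the noise that multiplies
the signal in the Gram matrices of $\tY$. We control it one unfolding at a time.

\begin{lemma}\label{lem:matrix}
Let $Y=X+E\in\R^{n\times m}$, where $E$ is standard Gaussian and $X$ has rank
$r\le n/2$ with left and right singular vectors $U\in\R^{n\times r}$ and
$V\in\R^{m\times r}$. Let $\Pi$ project on the top $H$ left singular vectors of
$Y$. Then
\[
 \E\|\Pi(I-UU^\T)EV\|_F^2\lesssim Hr+\min(H,r)\,n\delta .
\]
\end{lemma}

The bound does not depend on the singular values of $X$. Its proof
(Appendix~\ref{app:matrix}) uses different arguments for those above and below the
unfolding threshold $(nm)^{1/4}$ of \cite{ZT}.

\subsection{The subspace norm}
We can now answer our question. The proof is in Appendix~\ref{app:dual}.

\begin{thm}\label{thm:dual}
In model \eqref{eq:model}, let $S^{(k)}$ be computed from $\tY$ as in
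\eqref{eq:dual}.
\begin{enumerate}
\item[i)] For all $1\le H,R\le n$,
\[
 \sup_{\tX^*}\E\|\tE\|_{s^*}\asymp\sqrt n+\sqrt{H^{K-1}}+\sqrt{HR},
\]
where the supremum is over all tensors of multilinear rank at most $R$.
\item[ii)] If $R=o(\sqrt n)$, then
$\|\tE\|_{s^*}/(\sqrt n+\sqrt{H^{K-1}})\to1$ in mean square as $n\to\infty$,
uniformly over these tensors and over $1\le H\le n$.
\end{enumerate}
\end{thm}

For example, let $K=3$ and $H=\lfloor\sqrt n\rfloor$. The uniform bound is of order
$n^{3/4}$, and it is attained when $R=n$. For $R\le H$ the truth is of order
$n^{1/2}$, so the improvement applies even when the rank is correctly specified.
Taking $R$ to be a large multiple of $\sqrt n$ in i) shows that the condition in
ii) cannot be weakened to $R=O(\sqrt n)$.

Recall that the subspace norm $\|\tX\|_s$ is the infimum of $\sum_k\|M^{(k)}\|_*$
over all representations $\tX=\sum_k\fold_k(M^{(k)}S^{(k)\T})$, and is infinite if
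there is none.

\begin{coro}
Let $R=o(\sqrt n)$, and let $\hat\tX$ minimize
$\frac12\|\tY-\tX\|_F^2+\lambda\|\tX\|_s$ with
$\lambda=a\sigma(\sqrt n+\sqrt{H^{K-1}})$ for a fixed $a>0$. If $a>1$, then with
probability tending to one,
\[
 \|\hat\tX-\tX^*\|_F^2\le\inf_{\tX}\bigl\{\|\tX-\tX^*\|_F^2+4\lambda\|\tX\|_s\bigr\}.
\]
If $a<1$, this inequality fails at $\tX^*=0$ with probability tending to one.
\end{coro}
\begin{proof}
Compare the objective values at $\hat\tX$ and $\tX$, and use
$\sigma\ip{\tE,\hat\tX-\tX}\le\lambda(\|\hat\tX\|_s+\|\tX\|_s)$, which holds when
$\sigma\|\tE\|_{s^*}\le\lambda$. For the converse, $\hat\tX=0$ if and only if
$\|\tY\|_{s^*}\le\lambda$. Both claims now follow from Theorem~\ref{thm:dual} ii).
\end{proof}

The noise enters the proof of \cite[Theorem 2]{ZT} only through $\|\tE\|_{s^*}$.
So Theorem~\ref{thm:dual} also supplies the step needed to apply that bound, with
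probability $1-o(1)$, to subspaces estimated from the same data.

\subsection{Over-specifying the rank}
Let $Q_H=\bigotimes_k\hat U^{(k)}\hat U^{(k)\T}$, and let $\hat\tX_H=Q_H\tY$ be the
truncated HOSVD. We prove the following in Appendix~\ref{app:hosvd}.

\begin{thm}\label{thm:hosvd}
In model \eqref{eq:model}, for all $1\le R\le H\le n$,
\[
 \E\|\hat\tX_H-\tX^*\|_F^2\le\E\|\hat\tX_R-\tX^*\|_F^2
 +C\sigma^2\bigl(H^K+Rn^{2-K/2}\bigr).
\]
At $\tX^*=0$ the risk of $\hat\tX_H$ is $\sigma^2H^K(1+O(n^{1-K/2}))$, whereas the
least squares estimator of multilinear rank $H$ has risk at least $\sigma^2nH$.
\end{thm}

The tensors of multilinear rank at most $R$ contain a linear space of dimension
$nR$, so their minimax risk is at least $\sigma^2nR$. The price of
over-specification is negligible on this scale as long as $H^K=o(nR)$.

\section{Conclusion}
We have shown that the mode-wise singular vectors of a tensor are nearly
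independent of the noise that they retain. For low-rank signals, the subspace norm
has the same noise level as if its subspaces came from a second sample, and the
truncated HOSVD does not pay for the $nH$ parameters in its factors. Our bounds are
on first and second moments. We have not proved sub-Gaussian tails, a total
variation version of Corollary~\ref{cor:core}, or extensions to unequal dimensions
and non-Gaussian noise.

\appendix
\section{Proofs}
By scaling we take $\sigma=1$. We use three standard facts.
\begin{enumerate}
\item[(F1)] The singular values of an $a\times b$ standard Gaussian matrix with
$a\le b$ are all within $\sqrt a+t$ of $\sqrt b$, with probability at least
$1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver}.
\item[(F2)] $\|\tE\|_\inj\lesssim\sqrt n$ with probability at least $1-e^{-n}$
\cite{TS}.
\item[(F3)] A polynomial $\varphi$ of a standard Gaussian vector satisfies
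$\|\varphi-\E\varphi\|_{L^p}\lesssim\sqrt p\,\|\nabla\varphi\|_{L^p}$ for $p\ge2$
\cite{P86}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:dec}}\label{app:dec}

\paragraph{Step 1: the constraints.}
Let $B^{[k]}$ be the operator that multiplies mode $k$ of a tensor by the matrix
$B$. Equip
\[
 \B=\Bigl\{T=\sum\nolimits_kB_k^{[k]}:\ B_k\text{ symmetric}\Bigr\}
\]
with the trace inner product. Let $(T_a)$ be an orthonormal basis of $\B$, and let
$\pi$ be the orthogonal projection of operators onto $\B$. Knowing the Gram
matrices is equivalent to knowing $\ip{\tE,T\tE}$ for all $T\in\B$.

We always choose the $B_k$ with equal traces, $B_k=B_k^0+(\alpha/K)I$ with
$\tr B_k^0=0$. Then $\|T\|_F^2=m\sum_k\|B_k^0\|_F^2+mn\alpha^2$. For an operator
$J=(xx^\T)^{[k]}$ with $\|x\|=1$ we have $\ip{T,J}=m\,x^\T(B_k^0+\alpha I)x$. Hence
\begin{equation}\label{eq:norms}
 m\sum\nolimits_k\|B_k\|_F^2\le\|T\|_F^2,\qquad
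 \|T\|\asymp\max_k\|B_k\|\asymp\max_J\frac{|\ip{T,J}|}{m}.
\end{equation}
It follows that
\begin{equation}\label{eq:act}
 \|T\|\lesssim m^{-1/2}\|T\|_F,\qquad \|T\tZ\|_\inj\lesssim\|T\|\|\tZ\|_\inj,
 \qquad \|(T\tZ)_{(k)}\|\lesssim\|T\|\|Z_{(k)}\|.
\end{equation}

A \emph{rotation} will mean a tensor product of $K$ orthogonal matrices. An
operator that commutes with all rotations is scalar, as one sees from sign changes
and permutations. Thus $\sum_aT_a^2=\kappa I$ with
$\kappa=n^{-K}\dim\B\lesssim\delta^2$. For the same reason, if a tensor-valued
function $\xi(\tE)$ commutes with rotations, then
\begin{equation}\label{eq:equiv}
 \E\|P_\V\xi\|_F^2=\nu n^{-K}\,\E\|\xi\|_F^2 .
\end{equation}

For a tensor $\tZ$, define the linear map $L_\tZ:T\mapsto T\tZ$ on $\B$. It
satisfies $\|L_\tZ\|_F^2=\kappa\|\tZ\|_F^2$. Put
\[
 L=L_\tE,\qquad M_0=L^*L={\rm Id}+\Delta,\qquad A=\Delta(I)=L^*\tE-I\in\B .
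\]
Since $\ip{A,T}=\ip{\tE,T\tE}-\tr T$, the operator $A$ is $\F$-measurable. Note
that $\Delta$ acts on $\B$, while $A$ and $\Delta(A)$ act on tensors.

\begin{lemma}\label{lem:good}
With probability at least $1-Ce^{-n}$,
\[
 \|\tE\|_\inj\le C\sqrt n,\qquad\|A\|\le C\delta,\qquad\|\Delta\|\le C\delta,
 \qquad\|\Delta(A)\|\le C\delta^2 .
\]
\end{lemma}
These inequalities define a compact, rotation invariant set $\Omega_0$.
\begin{proof}
The first bound is (F2). We prove the other three in $L^n$ or $L^{2n}$, which
suffices by Markov's inequality. By (F1), the $L^{2n}$ norms of $\|E_{(k)}\|$ and
$\|G_k-mI\|$ are $O(\sqrt m)$ and $O(m\delta)$. As $\ip{A,J}=x^\T(G_k-mI)x$, the
bound on $\|A\|$ follows from \eqref{eq:norms}.

Next, expand $\ip{T,\Delta(T)}=\|T\tE\|_F^2-\E\|T\tE\|_F^2$. The terms within one
mode are $\tr(B_k^2(G_k-mI))$. For modes $k\ne\ell$, let $E_1,\dots,E_q$, with
$q=n^{K-2}$, be the $n\times n$ slices of $\tE$ in these modes. Put
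$\Phi(\tE,\tilde\tE)=\sum_sE_s\otimes\tilde E_s$. The cross term is the bilinear
form of $\Phi(\tE,\tE)-\E\Phi(\tE,\tE)$ at $({\rm vec}\,B_k,{\rm vec}\,B_\ell)$.
Let $\tilde\tE$ be an independent copy of $\tE$, and let
$\tE_\pm=(\tE\pm\tilde\tE)/\sqrt2$. Then
\[
 \Phi(\tE,\tE)-\Phi(\tilde\tE,\tilde\tE)=\Phi(\tE_+,\tE_-)+\Phi(\tE_-,\tE_+),
\]
so by Jensen's inequality it is enough to bound $\Phi=\Phi(\tE,\tilde\tE)$. We use
a moment comparison from \cite{P14}. By Wick's formula,
$w(s)=\E\tr(E_{s_1}E_{s_2}^\T\cdots E_{s_{2n}}^\T)$ lies between $0$ and
$w_0=\E\tr(E_1E_1^\T)^n\le(Cn)^n$. Moreover $\sum_sw(s)=q^nw_0$, because
$E_1+\dots+E_q$ has the law of $\sqrt qE_1$. Thus
\[
 \E\|\Phi\|^{2n}\le\sum\nolimits_sw(s)^2\le q^n(Cn)^{2n}=(Cm\delta)^{2n}.
\]
With \eqref{eq:norms}, this shows that $\|\Delta\|$ is $O(\delta)$ in $L^{2n}$.

Finally, fix $J=(xx^\T)^{[k]}$ and let
$\varphi=\ip{\Delta(A),J}=\ip{A\tE,J\tE}-\tr(AJ)$. The derivative of $A$ in a
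direction $\tZ$ is $2L^*\tZ$. Therefore
\[
 \nabla\varphi=2L\Delta(J)+(AJ+JA)\tE,\qquad
 \|\nabla\varphi\|_F\lesssim(1+\|\Delta\|)\|\Delta\|\sqrt m+\|A\|\|E_{(k)}\|,
\]
where we used $\|J\|_F=\sqrt m$, $\|J\tZ\|_F\le\|Z_{(k)}\|$ and \eqref{eq:act}. By
(F3), $\|\varphi-\E\varphi\|_{L^n}\lesssim\delta\sqrt{nm}=m\delta^2$. The mean of
$\varphi$ does not depend on $x$. Summing over an orthonormal basis gives
$n\E\varphi=\E\ip{\Delta(A),I}=\E\|A\|_F^2\lesssim nm\delta^2$. Since $\varphi$ is
a quadratic form in $x$, the supremum of $|\varphi|$ is at most twice its maximum
over a $1/4$-net with at most $9^n$ points. This maximum costs a factor $9$ in
$L^n$. Now apply \eqref{eq:norms}.
\end{proof}

\paragraph{Step 2: the normal projection and the drift.}
Wherever $M=L^*PL$ is invertible, define
\[
 \Lambda=PLM^{-1},\qquad N=\Lambda L^*P,\qquad d=N\tE-\dv N,
\]
where $(\dv N)_i=\sum_j\partial_jN_{ij}$ and derivatives are in $\tE$. Thus $N$ is
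the orthogonal projection on the span of the tensors $w_a=PT_a\tE$. Since
$I\in\B$, we have $N\tE=P\tE$. We claim that
\begin{equation}\label{eq:drift}
 d=\Lambda f-(I-N)\rho,\qquad f=L^*P\tE-\pi(P)+\pi(N),\qquad
 \rho=\sum_{a,b}M^{ab}PT_aw_b,
\end{equation}
where $M^{ab}$ are the entries of $M^{-1}$. Indeed,
$N=\sum_{a,b}M^{ab}w_aw_b^\T$, and
\[
 \nabla_{w_b}w_a=PT_aw_b,\qquad\dv w_b=\tr(PT_b),\qquad
 \nabla_{w_b}M_{ij}=\ip{T_iw_b,w_j}+\ip{w_i,T_jw_b}.
\]
The last identity gives $\sum_{j,b}M^{jb}\nabla_{w_b}M_{ij}=\tr(T_iN)+\ip{w_i,\rho}$.
The product rule then yields $\dv N=\rho+\Lambda\pi(P)-\Lambda\pi(N)-N\rho$, which
is \eqref{eq:drift}.

Let $\Lambda_0,N_0,d_0,f_0,\rho_0$ denote the same objects with $P$ replaced by $I$.

\begin{lemma}\label{lem:null}
On $\Omega_0$, we have $\|N_0e\|_F\lesssim\delta$ for every unit rank-one tensor
$e$, and $\|d_0-A\tE\|_\inj\lesssim\delta$.
\end{lemma}
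\begin{proof}
By \eqref{eq:act}, $|\ip{e,T\tE}|\lesssim\sqrt{n/m}\,\|T\|_F$. So
$\|L^*e\|_F\lesssim\delta$, and the first claim follows. Each $J$ projects on the
span of $m$ orthonormal rank-one tensors, so $0\le\tr(N_0J)\lesssim m\delta^2$.
By \eqref{eq:norms}, $\|\pi(N_0)\|\lesssim\delta^2$. Since
$\|T\|_F\le n^{K/2}\|T\|$, we also have $\|A\|_F\lesssim n$ and
$\|\pi(N_0)\|_F\lesssim n\delta$. Now $f_0=A+\pi(N_0)$, and
\[
 M_0^{-1}f_0-A=\bigl[\pi(N_0)-\Delta(A)\bigr]
 +\bigl[\Delta^2M_0^{-1}A-\Delta M_0^{-1}\pi(N_0)\bigr].
\]
The first bracket has spectral norm $O(\delta^2)$, and $\delta^2\le m^{-1/2}$. The
second has Frobenius norm $O(n\delta^2)=O(1)$, hence spectral norm $O(m^{-1/2})$.
By \eqref{eq:act}, $\|\Lambda_0f_0-A\tE\|_\inj\lesssim\sqrt{n/m}=\delta$.

For the other term of $d_0$, put $\tilde\rho=\rho_0-\kappa\tE$. As $N_0\tE=\tE$, we
have $(I-N_0)\rho_0=(I-N_0)\tilde\rho$. For any unit tensor $\tZ$,
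\[
 |\ip{\tZ,\tilde\rho}|=\bigl|\tr\bigl((M_0^{-1}-{\rm Id})L_\tZ^*L\bigr)\bigr|
 \lesssim\delta\|L_\tZ\|_*\lesssim\delta^2\sqrt{\rank L_\tZ}.
\]
The rank is at most $Kn^2$ in general, and at most $Kn$ if $\tZ$ has rank one. Thus
$\|\tilde\rho\|_F\lesssim1$ and $\|\tilde\rho\|_\inj\lesssim\delta$. Finally,
$|\ip{e,N_0\tilde\rho}|\le\|N_0e\|_F\|\tilde\rho\|_F\lesssim\delta$.
\end{proof}

\begin{lemma}\label{lem:pert}
The set $\Omega=\Omega_0\cap\{\|P_\V L\|\le1/2\}$ has probability at least
$1-Ce^{-n}$. On $\Omega$ we have $M\succeq1/2$, and
\[
 \E\bigl[1_\Omega\bigl(\|N-N_0\|_F^2+\|d-d_0\|_F^2\bigr)\bigr]\lesssim\delta^2\nu .
\]
\end{lemma}
\begin{proof}
Fix $k$ and choose two other modes $i\ne j$, which is possible since $K\ge3$. The
commuting projections $P_{\U_i}^{[i]}$ and $P_{\U_j}^{[j]}$ have ranges whose sum
contains $\V$. Hence $P_\V\preceq P_{\U_i}^{[i]}+P_{\U_j}^{[j]}$. Up to an isometry,
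the mode-$k$ unfolding of $P_{\U_i}^{[i]}\tE$ is a standard Gaussian matrix with $n$
rows and at most $cm$ columns, and likewise for $j$. By (F1), with probability
$1-Ce^{-n}$,
\[
 \|P_\V B^{[k]}\tE\|_F\lesssim(\sqrt n+\sqrt{cm})\|B\|_F\quad\text{for all $B$ and $k$}.
\]
By \eqref{eq:norms}, $\|P_\V L\|\lesssim\delta+\sqrt c$, so $\|P_\V L\|\le1/2$ if
$c$ is small enough. On $\Omega$, $M=M_0-L^*P_\V L\succeq1/2$.

Let $\omega=\|P_\V L\|_F$. Then $\E\omega^2=\tr(P_\V\sum_aT_a^2)=\kappa\nu$. On
$\Omega$, the identity
$\Lambda-\Lambda_0=-P_\V LM^{-1}+LM^{-1}L^*P_\V LM_0^{-1}$ gives
$\|\Lambda-\Lambda_0\|_F\lesssim\omega$, and then $\|N-N_0\|_F\lesssim\omega$. We
split $d-d_0$ into three parts using \eqref{eq:drift}.

First, $\Lambda(f-f_0)=\Lambda(\pi(N-N_0)-\eta)$ with $\eta=L^*P_\V\tE-\pi(P_\V)$.
The coordinate $\ip{\eta,T_a}=\ip{T_a\tE,P_\V\tE}-\tr(T_aP_\V)$ is a centered
Gaussian quadratic form with variance at most $2\|T_aP_\V\|_F^2$. So
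$\E\|\eta\|_F^2\le2\kappa\nu$.

Second, put $g=\Lambda_0f_0$, so that $f_0=L^*g$ and $\|g\|_F\lesssim n$. As $Pg$ is
in the range of $PL$, we have $Ng=Pg$. Hence $\Lambda f_0=Pg+\Lambda L^*P_\V g$, and
$\|\Lambda f_0-\Lambda_0f_0\|_F\lesssim\|P_\V g\|_F$.

Third, $\ip{\tZ,\rho-P\rho_0}=\ip{L_{P\tZ},\Lambda-\Lambda_0}$, so
$\|\rho-P\rho_0\|_F\lesssim\omega$. Since $N\tE=P\tE$,
\[
 (I-N)P\rho_0-(I-N_0)\rho_0=-P_\V\tilde\rho-(N-N_0)\tilde\rho .
\]
Altogether, on $\Omega$,
$\|d-d_0\|_F\lesssim\omega+\|\eta\|_F+\|P_\V g\|_F+\|P_\V\tilde\rho\|_F$. By
\eqref{eq:equiv}, applied to $1_{\Omega_0}g$ and $1_{\Omega_0}\tilde\rho$, the last
two terms have mean square $O(\nu n^{2-K})$.
\end{proof}

\paragraph{Step 3: the coupling.}
By \eqref{eq:act}, $\|L_\tZ\|\lesssim m^{-1/2}\|\tZ\|_F$. So $M\succeq1/4$ within
distance $1$ of $\Omega$. By mollifying a function of the distance to $\Omega$,
choose a smooth $\chi$ with values in $[0,1]$ and gradient $O(1)$, which equals $1$
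near $\Omega$ and has compact support in this neighborhood. Define
\[
 \Sigma=\chi\,(P-N),\qquad b=\dv(\Sigma^2)-\Sigma^2\tE .
\]
These are smooth, compactly supported functions of $\tE$, and their norms are at
most $n^C$. Take independent standard Gaussian tensors $\tE_0,\tE_0'$ and an
independent Brownian motion $\tB_t$, and solve
\[
 {\rm d}\tE_t=b(\tE_t)\,{\rm d}t+\sqrt2\,\Sigma(\tE_t)\,{\rm d}\tB_t,\qquad
 {\rm d}\tE'_t=-\tE'_t\,{\rm d}t+\sqrt2\,{\rm d}\tB_t .
\]
The first process has generator
$\varphi\mapsto\dv(\Sigma^2\nabla\varphi)-\ip{\tE,\Sigma^2\nabla\varphi}$, which is
symmetric for the Gaussian measure. So both processes are stationary. If $\varphi$
is $\ip{\tE,T\tE}$ with $T\in\B$, or a coordinate of $P_\V\tE$, then
$\Sigma\nabla\varphi\equiv0$, and $\varphi(\tE_t)$ is constant by It\^o's formula.
Thus $\tE_t$ has the same Gram matrices and the same component in $\V$ as $\tE_0$,
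while $\tE'_t$ is independent of $\tE_0$. Our coupling is $(\tE_t,\tE'_t)$ at time
$t=n$.

On $\Omega$ we have $P-\Sigma=N$ and $b+P\tE=d$. By Lemma~\ref{lem:pert} and the
polynomial bounds off $\Omega$, we can write
\[
 P-\Sigma=1_\Omega N_0+N_1,\qquad b+P\tE=1_\Omega d_0+d_1,\qquad
 \|N_1\|_{L^2}+\|d_1\|_{L^2}\lesssim\delta\sqrt{\nu+1}.
\]
The difference $\tD_t=P(\tE_t-\tE'_t)$ solves
${\rm d}\tD_t=-\tD_t\,{\rm d}t+(b+P\tE_t)\,{\rm d}t-\sqrt2(P-\Sigma)\,{\rm d}\tB_t$.
An $\F$-measurable $Q$ is constant along the path and known at time $0$, so it can
be moved inside the stochastic integral:
\begin{equation}\label{eq:duhamel}
 Q\tD_t=\int_0^te^{u-t}Q\,(1_\Omega d_0)(\tE_u)\,{\rm d}u
 -\sqrt2\int_0^te^{u-t}Q\,(1_\Omega N_0)(\tE_u)\,{\rm d}\tB_u+\mathcal R .
\end{equation}
Here $\mathcal R$ collects $e^{-t}Q\tD_0$ and the integrals of $d_1$ and $N_1$. By
stationarity and the It\^o isometry,
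$\|\mathcal R\|_{L^2}\lesssim\delta\sqrt{\nu+1}$.

Let $h=H_1\cdots H_K\ge1$. The range of $Q$ has an orthonormal basis of at most $h$
rank-one tensors. So Lemma~\ref{lem:null} gives, on $\Omega$,
\[
 \|QN_0\|_F+\|Q(d_0-A\tE)\|_F\lesssim\delta\sqrt h .
\]
It remains to absorb $QA\tE$. Let $\theta<\infty$ be the supremum of
$\|Q\tE\|_{L^2}$ over all $\F$-measurable product projections of the given size.
Write $A=\sum_kB_k^{[k]}$, and obtain $Q_k$ from $Q$ by replacing $\Pi_k$ with the
projection on the range of $B_k\Pi_k$. Then $Q_k$ is again such a projection, and
$\|QB_k^{[k]}\tE\|_F\le\|B_k\|\|Q_k\tE\|_F$. Hence
$\|1_\Omega QA\tE\|_{L^2}\lesssim\delta\theta$, and \eqref{eq:duhamel} yields
\begin{equation}\label{eq:self}
 \|Q\tD_t\|_{L^2}\le C\delta(\sqrt h+\sqrt\nu+\theta).
\end{equation}
On the other hand, $Q\tE_t=QP\tE'_t+QP_\V\tE_t+Q\tD_t$, and $\tE'_t$ is independent
of $Q$. Therefore $\theta\le\sqrt h+\sqrt\nu+C\delta(\sqrt h+\sqrt\nu+\theta)$. For
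large $n$ this gives $\theta\lesssim\sqrt h+\sqrt\nu$, and \eqref{eq:self} becomes
\eqref{eq:dec}.

\paragraph{Step 4: the spectral norm for $K=3$.}
Now $\delta^2=1/n$. Let $x$ be a unit vector in mode $k$, and let $y$ be a matrix of
unit Frobenius norm in the other two modes. By the SVD, $Q(x\circ y)$ is a
combination of unit rank-one tensors whose coefficients have $\ell_1$ norm at most
$\sqrt H$. On $\Omega$, Lemma~\ref{lem:null} and \eqref{eq:act} give
$\|d_0\|_\inj\lesssim1$, and hence
\[
 \|(Qd_0)_{(k)}\|\lesssim\sqrt H,\qquad\|N_0Q(x\circ y)\|_F\lesssim\delta\sqrt H .
\]
The first bound controls the first integral in \eqref{eq:duhamel}. Let $\Xi_s$ be
the mode-$k$ unfolding of the second integral taken over $[0,s]$. Then
$\E\|\Xi_s\|_F^2\lesssim\delta^2nH^2=H^2$ for $s\le t$. Put
$Z_i=(1_\Omega QN_0e_i)_{(k)}$, where $e_i$ runs over the standard basis tensors.
We have
\[
 \sum_i\|Z_i^\T x\|^2\lesssim H^2\delta^2\le H,\qquad
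 \sum_i\|Z_i\,{\rm vec}\,y\|^2\lesssim nH\delta^2=H .
\]
Indeed, the first sum is that of $1_\Omega\|N_0Q(x\circ y')\|_F^2$ over at most
$H^2$ orthonormal rank-one matrices $y'$. The second is that of
$1_\Omega\|N_0Q(x'\circ y)\|_F^2$ over $n$ orthonormal vectors $x'$. The second
derivative of $\tr(\Xi\Xi^\T)^2$ in a direction $Z$ is at most
$4\|\Xi^\T Z\|_F^2+8\|Z\Xi^\T\|_F^2$. So It\^o's formula gives
\[
 \E\|\Xi_t\|^4\lesssim H\int_0^te^{2(s-t)}\,\E\|\Xi_s\|_F^2\,{\rm d}s\lesssim H^3 .
\]
Together with the bound on $\mathcal R$, this proves \eqref{eq:dec3}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:core}}\label{app:core}
Apply Theorem~\ref{thm:dec} with $\V=\{0\}$, and let $\tW$ be $\tE'$ written in the
eigenbases. These bases are $\F$-measurable, so $\tW$ is standard Gaussian and
independent of $\F$. The upper bound is \eqref{eq:dec} for size $(1,\dots,1)$.

For the lower bound, let $D$ be the off-diagonal part of $W_{(1)}W_{(1)}^\T$. Its
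nonzero entries have variance $m$ and fourth moment $O(m^2)$, so
$\E\|D\|_F\gtrsim n\sqrt m$ by H\"older's inequality. Since $C_{(1)}C_{(1)}^\T$ is
diagonal,
\[
 \|D\|_F\le(\|C_{(1)}\|+\|W_{(1)}\|)\,\|\tC-\tW\|_F .
\]
The Cauchy--Schwarz inequality and (F1) give $\E\|\tC-\tW\|_F^2\gtrsim n^2$. Divide
by $n^K$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:matrix}}\label{app:matrix}
Write $X=\sum_i\beta_iu_iv_i^\T$, $P_\perp=I-UU^\T$ and
$z_i=P_\perp Yv_i=P_\perp Ev_i$. We must bound $\sum_i\E\|\Pi z_i\|^2$. Let
$\tau=\sqrt{nm}$, so that $n^2/\tau=n\delta$ and $\tau/m=\delta$.

\paragraph{Directions with $\beta_i^2\ge\tau$.}
We drop the index $i$. For a unit vector $w$ with $U^\T w=0$, let
$\Psi=wu^\T-uw^\T$ and $O_t=e^{t\Psi}$. Consider $\varphi(Y)=w^\T\Pi z$. Replacing
$Y$ by $O_tY$ replaces $\Pi$ by $O_t\Pi O_t^\T$. Thus $\varphi(O_tY)$ is smooth in
$t$ with derivative $O(\|Y\|)$, regardless of the eigengaps. At $t=0$ the derivative
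is
\[
 w^\T(\Psi\Pi-\Pi\Psi)z+w^\T\Pi P_\perp\Psi Yv
 =u^\T\Pi z+(w^\T\Pi u)(w^\T z)+(w^\T\Pi w)(u^\T Yv).
\]
Since $O_tY$ is Gaussian with mean $O_tX$, we also have
$\E\varphi(O_tY)=\E[\varphi(Y)e^{\ip{O_tX-X,Y}}]$. The derivative of the right side
at $0$ is $\beta\,\E[(w^\T\Pi z)(w^\T z)]$. Summing over an orthonormal basis $w$ of
the range of $P_\perp$ gives the exact identity
\[
 \beta\,\E\|\Pi z\|^2=(n-r+1)\,\E[u^\T\Pi z]+\E[\tr(P_\perp\Pi)\,u^\T Yv].
\]
The last term is at most $H(\beta+1)\le2H\beta$. Moreover,
$\frac n\beta|u^\T\Pi z|\le\frac12\|\Pi z\|^2+\frac{n^2}{2\beta^2}\|\Pi u\|^2$.
Therefore
\[
 \E\|\Pi z_i\|^2\le4H+n\delta\,\E\|\Pi u_i\|^2 .
\]
As $\sum_i\|\Pi u_i\|^2\le\min(H,r)$, these directions satisfy the claimed bound.

\paragraph{Directions with $\beta_i^2<\tau$.}
Collect the corresponding $v_i$ in a matrix $V_-$. The matrices $Y_1=U^\T Y$ and
$Y_2=P_\perp E$ are independent. Let $\Theta$ project on the row space of $Y_1$, and
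split $z_i=Y_2(I-\Theta)v_i+Y_2\Theta v_i$.

Condition on $Y_1$. Multiplying $Y_2$ on the right by an orthogonal matrix that
fixes the rows of $Y_1$ preserves both its law and $YY^\T$. So
$\E[\|\Pi Y_2w\|^2\mid Y_1]$ is the same for all unit $w\in\ker\Theta$. Averaging
over a basis of $\ker\Theta$ bounds it by $H\,\E\|Y_2\|^2/(m-r)\lesssim H$. The first
parts therefore contribute $O(Hr)$.

The second parts contribute
$\|\Pi Y_2\Theta V_-\|_F^2\le\min(H,r)\|Y_2\Theta\|^2\|\Theta V_-\|^2$, and
$\E[\|Y_2\Theta\|^2\mid Y_1]\lesssim n$. By (F1), with probability $1-Ce^{-n}$,
\[
 \|Y_1V_-\|\le\sqrt\tau+C\sqrt n\lesssim\sqrt\tau,\qquad
 s_{\min}(Y_1)\ge s_{\min}\bigl(U^\T E(I-VV^\T)\bigr)\ge\sqrt m/2 ,
\]
where $s_{\min}$ is the $r$th singular value. Since
$\|\Theta V_-\|\le\min\{1,\|Y_1V_-\|/s_{\min}(Y_1)\}$, we obtain
$\E\|\Theta V_-\|^2\lesssim\tau/m=\delta$. This proves the lemma.\hfill$\Box$

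\subsection{Proof of Theorem \ref{thm:dual}}\label{app:dual}

\paragraph{A decomposition of the noise.}
Assume that $R\le cn$, and let $\mathcal K$ be a set of modes. Let $Q$ be the product
projection with $\Pi_\ell=\hat U^{(\ell)}\hat U^{(\ell)\T}$ for $\ell\in\mathcal K$
and $\Pi_\ell=I$ otherwise. Let $U_\ell,V_\ell$ contain the left and right singular
vectors of $X^*_{(\ell)}$ with nonzero singular values, and let $\U_\ell$ be the
range of $U_\ell$. The columns of $V_\ell$ lie in $\bigotimes_{j\ne\ell}\U_j$. Hence
the spaces
\[
 \V_0=\sum_{\ell\in\mathcal K}\{\fold_\ell(U_\ell ZV_\ell^\T):Z\text{ arbitrary}\},
 \qquad\V_\ell=\{\fold_\ell(ZV_\ell^\T):U_\ell^\T Z=0\}\quad(\ell\in\mathcal K)
\]
are mutually orthogonal, with $\V_0\subset\bigotimes_j\U_j$ and $\dim\V_0\le KR^2$.
Their sum $\V$ satisfies the assumption of Theorem~\ref{thm:dec}, and
$\delta^2\nu\le K\delta^2nR\le KR$.

For $\ell\in\mathcal K$, the matrix $Y_{(\ell)}Y_{(\ell)}^\T$ is a function of $G_\ell$
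and $E_{(\ell)}V_\ell$. So $Q$ is $\F$-measurable. Take $\tE'$ from
Theorem~\ref{thm:dec}. We have
$\|QP_{\V_\ell}\tE\|_F\le\|\Pi_\ell(I-U_\ell U_\ell^\T)E_{(\ell)}V_\ell\|_F$, and
likewise for $\tE'$. Lemma~\ref{lem:matrix} and the independence of $\tE'$ give
\begin{equation}\label{eq:Vl}
 \E\|QP_{\V_\ell}\tE\|_F^2\lesssim HR+\min(H,R)\,n\delta,\qquad
 \E\|QP_{\V_\ell}\tE'\|_F^2\le HR .
\end{equation}
Bounding the $\V_0$ components by the dimension of $\V_0$, we get
\begin{equation}\label{eq:V}
 \E\|QP_\V(\tE-\tE')\|_F^2\lesssim R^2+HR+Rn\delta .
\end{equation}
For the rest of this proof, $\mathcal K$ consists of all modes except $k$. Then
$\|E_{(k)}S^{(k)}\|=\|(Q\tE)_{(k)}\|$. By \eqref{eq:dec3} if $K=3$, and by
\eqref{eq:dec} and $H\le n$ if $K\ge4$,
\begin{equation}\label{eq:offV}
 \E\|(QP(\tE-\tE'))_{(k)}\|^2\lesssim H^{K-3/2}+R .
\end{equation}

\paragraph{Part ii).}
If $R=o(\sqrt n)$, the right sides of \eqref{eq:V} and \eqref{eq:offV} are
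$o(n+H^{K-1})$, uniformly in $H$. Here we use $n\delta\le\sqrt n$ and
$H\sqrt n\le n+H^2$. Moreover, $\|(Q\tE')_{(k)}\|$ is distributed as the norm of an
$n\times H^{K-1}$ standard Gaussian matrix. The ratio of this norm to
$\sqrt n+\sqrt{H^{K-1}}$ tends to $1$ in mean square along any sequence $H=H(n)$.
Indeed, (F1) gives the upper bound and uniform integrability. For the lower bound,
pass to a subsequence on which the aspect ratio converges in $[0,\infty]$. If the
limit is finite and positive, use the Bai--Yin law \cite[Theorem 5.31]{Ver}.
Otherwise use the norm of a single row or column. Taking the maximum over $k$ proves
ii).

\paragraph{Part i), upper bound.}
We recall the uniform bound (cf.\ \cite{ZX,RSS}). Consider the tensors with sides at
most $p$, Frobenius norm at most $1$, rank one in mode $k$, and rank at most $H$ in
the other modes. Covering their Tucker cores in the Frobenius norm and their factors
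in the spectral norm gives an $\epsilon$-net of size $(C/\epsilon)^{H^{K-1}+KpH}$.
By Dudley's inequality, the expected supremum of their inner products with a standard
Gaussian tensor is
\begin{equation}\label{eq:unif}
 O\bigl(\sqrt{pH}+\sqrt{H^{K-1}}\bigr).
\end{equation}
With $p=n$ this settles the case $R>cn$. For $R\le cn$, write
\[
 Q\tE=QP\tE'+QP(\tE-\tE')+\sum_{\ell\ne k}QP_{\V_\ell}\tE+QP_{\V_0}\tE,
\]
and bound the expected spectral norm of the mode-$k$ unfolding of each term. Since
$P\tE'=\E[\tE'\mid P\tE',\F]$, Jensen's inequality bounds the first by
$\E\|(Q\tE')_{(k)}\|\lesssim\sqrt n+\sqrt{H^{K-1}}$. The second is controlled by
\eqref{eq:offV}. The third is controlled by \eqref{eq:Vl}, as $Hn\delta\le n+H^2$.
For the fourth, take the supremum over all product projections of the same size.
This is a convex function of $P_{\V_0}\tE$. By Jensen's inequality we may replace
$\V_0$ with $\bigotimes_j\U_j$. Projecting on this space does not increase
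multilinear ranks, so \eqref{eq:unif} applies with $p=R$.

\paragraph{Part i), lower bound.}
First take $\tX^*=0$. Apply \eqref{eq:dec} with $\V=\{0\}$ to one column and to one
row of $E_{(1)}S^{(1)}$. Their expected norms are $\gtrsim\sqrt n$ and
$\gtrsim\sqrt{H^{K-1}}$. This also covers the term $\sqrt{HR}$ when $R<2H$.

For $R\ge2H$, let $e_1,\dots,e_n$ be the standard basis of $\R^n$ and take
\[
 \tX^*=\beta\sum_{i=1}^Re_1\circ e_i\circ e_i\circ e_1\circ\cdots\circ e_1,\qquad
 \beta\to\infty .
\]
Let $\Gamma$ be the symmetric part of the matrix $(\tE_{1ij1\dots1})_{i,j\le R}$. In
modes $2$ and $3$, the Gram matrix of $\tY$ has leading $R\times R$ block
$\beta^2I+2\beta\Gamma+O(1)$, and its other blocks are $O(\beta)$, for fixed $n$ and
$\tE$. The spectrum of $\Gamma$ is almost surely simple. By first order perturbation
theory, $\Pi_2$ and $\Pi_3$ both converge to the projection $\Pi_\infty$ on the top $H$
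eigenvectors of $\Gamma$. For $\ell\ge4$ we have $\Pi_\ell e_1\to e_1$. Testing $Q\tE$
against the unit tensor $e_1\circ\Pi_\infty\circ e_1\circ\cdots\circ e_1/\sqrt H$ gives
\[
 \liminf_{\beta\to\infty}\|E_{(1)}S^{(1)}\|\ge\frac{\tr(\Pi_\infty\Gamma)}{\sqrt H}
 =\frac1{\sqrt H}\max_{W^\T W=I_H}\tr(W^\T\Gamma W).
\]
Split $\Gamma$ into blocks of sizes $H$ and $R-H$. Let $O$ be the polar factor of
$\Gamma_{21}$, and choose $W=\frac1{\sqrt2}\binom{I}{O}$. The diagonal blocks are
centered and independent of $O$, so
\[
 \E\tr(W^\T\Gamma W)=\E\|\Gamma_{21}\|_*
 \ge\frac{(\E\|\Gamma_{21}\|_F)^2}{\E\|\Gamma_{21}\|}\gtrsim H\sqrt R .
\]
Fatou's lemma gives the lower bound of order $\sqrt{HR}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:hosvd}}\label{app:hosvd}
By orthogonality and $Q_R\preceq Q_H$,
\[
 \|\hat\tX_H-\tX^*\|_F^2=\|(I-Q_H)\tX^*\|_F^2+\|Q_H\tE\|_F^2
 \le\|\hat\tX_R-\tX^*\|_F^2+\|Q_H\tE\|_F^2 .
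\]
If $R>cn$, then $\E\|Q_H\tE\|_F^2\le n^K\lesssim H^K$. Otherwise, use the
decomposition of Appendix~\ref{app:dual} with $\mathcal K$ the set of all modes. We
have $\E\|Q_H\tE'\|_F^2=H^K$. By \eqref{eq:dec}, \eqref{eq:V} and $R\le H$,
\[
 \bigl|\,\|Q_H\tE\|_{L^2}-H^{K/2}\bigr|\lesssim\delta H^{K/2}+\sqrt{HR+Rn\delta}.
\]
Since $n\delta=n^{2-K/2}$, the first claim follows. If $\tX^*=0$, then $\V=\{0\}$ and
the square root term is absent, which gives the second claim.

Finally, at $\tX^*=0$ the squared error of least squares is the maximum of
$\|Q\tE\|_F^2$ over product projections of size $(H,\dots,H)$. One such projection
keeps the first $H$ coordinates in modes $2,\dots,K$, and in mode $1$ the span of the
fibers $\tE_{\cdot\,i\dots i}$, $i\le H$. It retains these $H$ fibers, whose expected
energy is $nH$.\hfill$\Box$

\end{document}
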